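# A transversality criterion for generic root-n estimation of the inter-arrival time density in smooth Markov renewal models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary Markov renewal process with uniformly ergodic embedded chain. Its conditional hazard rate depends on the states through a vector with smooth, compactly supported density, and is an arbitrary finite composition of known analytic and unknown smooth functions. Call the model transversal if the arguments of each unknown function can be moved in all directions by changing this vector at a fixed waiting time. In every transversal model, the inter-arrival time density at a point has an asymptotically linear estimator with the parametric rate, provided that all functions have sufficiently many derivatives and the unknown ones lie in an open dense set. The last restriction cannot be dropped. If instead the waiting time can be read off the arguments of one unknown function, and this function has a nonzero average effect on the hazard rate, then the rate of the kernel estimator is optimal.

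*AMS 2020 subject classifications.* Primary: 62G07, 62M05; secondary: 62G20, 62C20.

*Keywords.* Asymptotically linear estimator, density estimator, hazard regression, superposition, local minimax rate.

## 1 Introduction

Suppose that a Markov renewal process is observed through its states $X_0,\dots,X_n$ and jump times $T_0,\dots,T_n$, and that the chain of states is stationary. Put $V_j=T_j-T_{j-1}$. Let $Z_j$ be a known function of $(X_{j-1},X_j)$ with values in $\mathbb R^d$ and density $h$, for example the pair itself or the size of the jump. Given the chain, the $V_j$ are independent. We assume that $V_j$ then has distribution function $F(Z_j,\cdot)$, with density $r=\partial_tF$ and hazard rate $\lambda=r/(1-F)$. Our target is the inter-arrival time density at a point $v>0$,
$$\varrho(v)=\int h(z)r(z,v)\,dz .$$

A kernel estimator based on the $V_j$ has the rate $n^{-s/(2s+1)}$ if $\varrho$ has $s$ bounded derivatives. Greenwood, Schick and Wefelmeyer (2011) reached the rate $n^{-1/2}$ when $V_j=|X_j-X_{j-1}|^\alpha W_j$, with known $\alpha$ and independent factors $W_j$. They use a local von Mises statistic, in the tradition of Frees (1994) and Giné and Mason (2007). Such results have since been obtained for one model at a time. For regression with independent errors see Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012), and Schick and Wefelmeyer (2013); for autoregression see Truquet (2019). These papers rest on a convolution or a similar representation of the density. Recently, Kato and Sasaki (2026) obtained the parametric rate for unconditional quantile partial effects, which involve the response density, under linear quantile regression. They also showed that it is unattainable under distribution regression.

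Here we ask which structural assumptions produce the parametric rate. Write $x=(z,t)$, and let the hazard rate be given by a *formula*
$$u_i=A_i(x,y_1,\dots,y_{i-1}),\quad y_i=f_i(u_i),\quad i=1,\dots,l,\qquad \lambda_f(x)=\Phi(x,y_1,\dots,y_l).\tag{1.1}$$
The $A_i$ and $\Phi$ are known real analytic functions, and the $f_i:\mathbb R^{d_i}\to\mathbb R$ are unknown. The case $d_i=0$ is an unknown parameter. Any depth of nesting is allowed, and $f=(f_1,\dots,f_l)$ need not be identifiable. With $z$ the jump size, the multiplicative model above is $\lambda=z^{-\alpha}f_1(tz^{-\alpha})$. The proportional hazards model is $\lambda=f_1(z)f_2(t)$. If several mechanisms compete to trigger the next event, each with its own strength and its own clock, we obtain
$$\lambda(z,t)=\sum_{i} a_i(z)\,\lambda_i\big(t\,b_i(z)\big),\tag{1.2}$$
a finite sum in which all $a_i$, $b_i$ and $\lambda_i$ are unknown.

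Regard $u_i$ as a function of $x$. We call the formula *transversal* at $f$ if each matrix $G_i=\partial u_i/\partial z$ has rank $d_i$. This holds in the multiplicative model if $\alpha\ne0$, and in (1.2) if the gradients of the $b_i$ do not vanish. It fails for proportional hazards.

Our main result is Theorem 2. Let the chain be uniformly ergodic, let $h$ have compact support, and let $h$, $F$ and $f$ be sufficiently smooth. Then, whatever the formula, $\varrho(v)$ can be estimated at the rate $n^{-1/2}$, locally uniformly, for an open dense set of transversal $f$. Theorem 3 gives a converse. If $t$ is a function of one of the $u_i$, and $f_i$ has a nonzero average effect on $\lambda$, then the kernel rate cannot be improved. Theorem 4 shows that the exceptional set in Theorem 2 can be nonempty. The number of derivatives that we need is finite but not explicit. In the special models cited above, the earlier results need far less smoothness. We do not claim efficiency.

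The proof shows that the tangents of a transversal model solve a linear evolution equation in the waiting time $t$. Such an equation converts an integral over the hyperplane $t=v$ into an integral over a slab, and the latter can be estimated by an average. This step is a statistical version of the trace theorem for noncharacteristic hypersurfaces; compare Hörmander (1983, Section 4.4). That superpositions of functions of few variables satisfy some differential equation is an old idea of Hilbert and of Ostrowski (1920); see also Filom, Kording and Farhoodi (2020). We need two further facts: the equation can be solved for its highest time derivative at every point, and the linearization error is negligible even though $f$ cannot be estimated consistently.

Section 2 constructs the estimator and applies it to models with an explicit differential equation. Section 3 contains the main result, and Section 4 the lower bounds.

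## 2 Estimator

Fix $0<v_0<v<v_1<v_2$ and a finite union $K$ of compact cubes in $\mathbb R^d$. Put $\Omega=K\times[v_0,v_2]$ and $I=[v,v_1]$. For an integer $s$, let $C^s$ be the space of functions on a Euclidean space with bounded continuous derivatives up to order $s$, with norm $\|\cdot\|_s$. Write $j^mF$ for the vector of all partial derivatives of $F$ of orders $0,\dots,m$. The letter $C$ denotes varying constants.

Let $\mathcal P_s(M)$ be the class of processes with the following properties.

(A1) For every initial state, the distribution of $X_j$ is within $Me^{-j/M}$ of the stationary distribution in total variation.

(A2) The density $h$ vanishes outside $K$, and $\|h\|_s\le M$.

(A3) On $\Omega$ we have $F\le1-1/M$, and $F$ agrees there with a function whose $C^s$ norm is at most $M$.

We call $\hat\varrho(v)$ *uniformly root-$n$ consistent* on a class $\mathcal P$ if
$$\lim_{a\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(n^{1/2}|\hat\varrho(v)-\varrho(v)|>a\big)=0 .$$
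It is *asymptotically linear* at $P$ if, for some square-integrable $\psi$ with mean zero,
$$\hat\varrho(v)=\varrho(v)+\frac1n\sum_{j=1}^n\psi(Z_j,V_j)+o_P(n^{-1/2}).$$
By (A1), the sequence $(Z_j,V_j)$ is uniformly mixing at a geometric rate. By Ibragimov (1962), an asymptotically linear estimator is therefore asymptotically normal, and for all $\psi$,
$$\operatorname{Var}\Big(\sum_{j=1}^n\psi(Z_j,V_j)\Big)\le Cn\,E[\psi^2(Z_1,V_1)].\tag{2.1}$$
An operator $L=\sum_{|\gamma|\le m}a_\gamma(x)\partial^\gamma$ is *monic of order $m$* if the coefficient of $\partial_t^m$ is one. Its formal adjoint is $L^*g=\sum(-\partial)^\gamma(a_\gamma g)$.

We begin with pilot estimators. Let $m\ge2$ and $0<\varepsilon\le1$, and set
$$b=n^{-1/s},\qquad \delta=n^{-1/2+\varepsilon/10},\qquad n_1=\lfloor nb\rfloor .$$
Then $\delta^{1+\varepsilon/2}=o(n^{-1/2})$. Let $k$ be an infinitely differentiable kernel of order $s$ with compact support. Write $k_b$ for the rescaled kernel and also for its $d$-fold product. Put
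$$\tilde h(z)=\frac1{n_1}\sum_{j=1}^{n_1}k_b(z-Z_j),\qquad
\tilde F(z,t)=\frac1{n_1\tilde h(z)}\sum_{j=1}^{n_1}k_b(z-Z_j)\int_{-\infty}^{t-V_j}k_b(u)\,du .$$
Let $K_n=\{z\in K:\tilde h(z)>b^2\}$ and $\Omega_n=K_n\times I$. Let $E_n$ be the event that
$$|j^{2m+1}(\tilde h-h)|\le b\delta\ \text{ on }\mathbb R^d,\qquad |j^{2m+1}(\tilde F-F)|\le b\delta\ \text{ on }\Omega_n .$$

If $s$ exceeds a bound depending only on $m$, $d$ and $\varepsilon$, then $P(E_n)\to1$ uniformly on $\mathcal P_s(M)$. Indeed, $\tilde h$ and $\tilde h\tilde F$ are kernel estimators of $h$ and $hF$. Their derivatives up to order $2m+1$ have bias $O(b^{s-2m-1})$, which is $O(n^{-1/2})$ for $s\ge4m+2$. By (2.1) and Sobolev's inequality, their random errors are uniformly $O_P(n^{-1/2}b^{-c})$, where $c$ depends only on $m$ and $d$. Division by $\tilde h>b^2$ merely increases $c$. Finally, $b^{-c-1}=o(n^{\varepsilon/10})$ for large $s$. From now on $s$ is this large. On $E_n$, for large $n$, the set $K_n$ is an open subset of $\{h>0\}$, and $|h/\tilde h-1|\le\delta/b\to0$ on it.

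Suppose that the first $n_1$ transitions also provide a monic operator $\hat L$ of order $m$ and a function $\hat R$ on $\Omega_n$. Write
$$\hat L=\partial_t^m+L_1\partial_t^{m-1}+\cdots,$$
where $L_1$ is a first-order operator in $z$, and the omitted terms contain at most $m-2$ time derivatives. Let $\chi$ be an infinitely differentiable nondecreasing function that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Set
$$\tau=\chi(\tilde h/b^2),\qquad \varphi=\tau\tilde h,\qquad \sigma=\frac{v_1-v}{4}\Big(\frac{\tilde h}{1+\tilde h}\Big)^{1/2}.$$
On $\Omega_n$ define
$$g(z,t)=(-1)^{m-1}\Big(\varphi(z)\frac{(t-v)^{m-2}}{(m-2)!}+(L_1^*\varphi)(z,v)\frac{(t-v)^{m-1}}{(m-1)!}\Big)\Big(1-\chi\Big(\frac{t-v}{\sigma(z)}\Big)\Big)$$
and $w=-\hat L^*g$. Our estimator is
$$\hat\varrho(v)=\frac1{n-2n_1}\sum_{j=2n_1+1}^n\hat\psi(Z_j,V_j)+\int_{\Omega_n}g\hat R,\tag{2.2}$$
with
$$\hat\psi(z,t)=(1-\tau(z))k_b(v-t)+\tau(z)\partial_t\tilde F(z,v)+\frac1{\tilde h(z)}\int_Iw(z,u)\big(\mathbf 1(t\le u)-\tilde F(z,u)\big)\,du .$$
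The last two terms are zero for $z\notin K_n$. If a step of the construction is undefined, we set $\hat\varrho(v)=0$.

**Proposition 1.** *Let $\mathcal P\subset\mathcal P_s(M)$. Suppose that on $E_n$, for large $n$ and uniformly on $\mathcal P$,*

(i) *the coefficients of $\hat L$ and their derivatives up to order $m+1$ are bounded by $C$ on $\Omega_n$;*

(ii) $\int_{\Omega_n}|\hat L(F-\tilde F)-\hat R|\le C\delta^{1+\varepsilon/2}$.

*Then (2.2) is uniformly root-$n$ consistent on $\mathcal P$. It is asymptotically linear at $P\in\mathcal P$ if, in addition,*

(iii) *the coefficients and derivatives in* (i) *converge pointwise on $\{h>0\}\times I$ to those of a fixed operator, along every sequence of pilot samples in $E_n$.*

**Proof.** We work on $E_n$ and put $e=F-\tilde F$. First we integrate $\int_{\Omega_n}g\hat Le$ by parts. The function $g$ vanishes near $t=v_1$ and for $z$ outside a compact subset of $K_n$. At $t=v$, its time derivatives of order less than $m-2$ vanish. Hence only the first two terms of $\hat L$ leave boundary terms. The term $\partial_t^m$ leaves $\varphi\,\partial_te-(L_1^*\varphi)e$, and the term $L_1\partial_t^{m-1}$ leaves $(L_1^*\varphi)e$. Therefore
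$$\int\varphi(z)\,\partial_te(z,v)\,dz=\int_{\Omega_n}g\hat Le+\int_{\Omega_n}we .\tag{2.3}$$

Next we bound $w$. Since $h$ is nonnegative with bounded second derivatives, $|\nabla h|\le Ch^{1/2}$. On $K_n$ it follows that $|\partial^\gamma\tilde h|\le C\sigma^{2-|\gamma|}$ for $|\gamma|\le m+1$. Where $\tau$ varies, $\sigma$ is of exact order $b$. The chain rule thus gives
$$|\partial^\gamma\varphi|\le C\sigma^{2-|\gamma|},\qquad|\partial^\gamma\sigma|\le C\sigma^{1-|\gamma|}.$$
As $t-v\le3\sigma$ on the support of $g$, we obtain $|\partial^\gamma g|\le C\sigma^{m-|\gamma|}$ for $|\gamma|\le m$. Hence $g$ and $w$ are bounded, and
$$\int_I|w(z,t)|\,dt\le Ch^{1/2}(z).\tag{2.4}$$

By (A1), the joint law of the pilot sample and the transitions $j>2n_1$ is within $o(1)$ in total variation of the product of their laws. We may therefore treat the two as independent and condition on the pilot sample. The conditional mean of $\hat\psi(Z_j,V_j)$ is
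$$\varrho(v)-\int\frac h{\tilde h}\,\varphi\,\partial_te(\cdot,v)\,dz+\int_{\Omega_n}\frac h{\tilde h}\,we+O(b^{s-1}).$$
Replacing $h/\tilde h$ by $1$ costs $O(\delta^2)$. By (2.3) and (ii), the conditional bias of $\hat\varrho(v)$ is
$$\int_{\Omega_n}g(\hat R-\hat Le)+O(\delta^2+b^{s-1})=o(n^{-1/2}).$$

On $\{\tau<1\}$ we have $h\le4b^2$, so the first term of $\hat\psi$ has second moment $O(b)$. By (2.4), the other two terms are bounded by $Ch^{-1/2}(z)$. This bound is square-integrable, because $E[1/h(Z_1)]$ is at most the volume of $K$. The first assertion now follows from (2.1).

Under (iii), the last two terms of $\hat\psi$ converge pointwise on $\{h>0\}\times(0,\infty)$ to a fixed function $\psi_0$. By dominated convergence, $\hat\psi\to\psi_0$ in mean square. Applying (2.1) to $\hat\psi-\psi_0$ and using $n_1/n\to0$, we obtain asymptotic linearity with $\psi=\psi_0-E[\psi_0(Z_1,V_1)]$. □

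When the model implies an explicit differential equation, $\hat L$ and $\hat R$ are explicit too.

**Theorem 1.** *Let $m\ge2$, and let $\Psi$ be a known, infinitely differentiable, vector-valued function of $(x,j^mF)$. Write $a$ for its partial derivative with respect to the entry $\partial_t^mF$. Let $\mathcal P$ consist of the processes in $\mathcal P_s(M)$ with*
$$\Psi(x,j^mF(x))=0\quad\text{and}\quad|a(x,j^mF(x))|\ge1/M,\qquad x\in\Omega .$$
*If $s$ exceeds a bound depending only on $m$ and $d$, there is an estimator of $\varrho(v)$ that is uniformly root-$n$ consistent on $\mathcal P$ and asymptotically linear at each $P\in\mathcal P$.*

**Proof.** Take $\varepsilon=1$. Let $\tilde\Psi$, $\tilde\Psi'$ and $\tilde a$ be the values at $(x,j^m\tilde F(x))$ of $\Psi$, of its derivative with respect to $j^mF$, and of $a$. Put
$$\hat Le=\tilde a^\top\tilde\Psi'\,j^me/|\tilde a|^2,\qquad\hat R=-\tilde a^\top\tilde\Psi/|\tilde a|^2 .$$
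Then $\hat L$ is monic, and (i) and (iii) follow from the definition of $E_n$. A Taylor expansion of $0=\Psi(x,j^mF)$ about $j^m\tilde F$ gives $\hat L(F-\tilde F)-\hat R=O(\delta^2)$, which implies (ii). □

For example, let $V_j=b_1(Z_j)W_j$ with an unknown scale function $b_1$. Then $\nabla_zF/(tF_t)$ is free of $t$, that is,
$$(F_t+tF_{tt})\nabla_zF-tF_t\nabla_zF_t=0,$$
where subscripts denote derivatives. Theorem 1 applies if $\nabla_zF$ does not vanish on $\Omega$.

For a model without independent additive or multiplicative errors, let $d\ge2$ and let the conditional quantile function be $\sum_iQ_i(z_i,u)$, with unknown $Q_i$. Differentiating the identity that defines the quantile with respect to $z_1$ and $z_2$ gives
$$F_{z_1}F_{z_2}F_{tt}-F_t(F_{z_1}F_{z_2t}+F_{z_2}F_{z_1t})+F_t^2F_{z_1z_2}=0 .$$
Theorem 1 applies if $F_t$, $F_{z_1}$ and $F_{z_2}$ do not vanish on $\Omega$.

## 3 Result

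We return to the formula (1.1). Let $Y\subset\mathbb R^l$ be a compact box, and let the $A_i$ and $\Phi$ be analytic near $\Omega\times Y$. Let $\mathcal F_s$ be the set of $f$ with components in $C^s$ such that, for all $x\in\Omega$, the vector $(y_1,\dots,y_l)$ is in the interior of $Y$ and $\lambda_f(x)>0$. For a constant $M_0$, put
$$\mathcal T_s=\big\{f\in\mathcal F_s:\ \|f\|_1<M_0,\ \det(G_iG_i^\top)>1/M_0\text{ on }\Omega\text{ whenever }d_i\ge1\big\}.$$
Both sets are open in the $C^s$ norm. Every $f\in\mathcal F_s$ that is transversal on $\Omega$ lies in $\mathcal T_s$ for some $M_0$. For $\mathcal V\subset\mathcal F_s$, let $\mathcal P_s(M,\mathcal V)$ consist of the processes in $\mathcal P_s(M)$ whose hazard rate equals $\lambda_f$ on $\Omega$ for some $f\in\mathcal V$.

**Theorem 2.** *For every formula (1.1) and every choice of $\Omega$, $Y$ and $M_0$ as above, there is an integer $s_0$ with the following property. For each $s\ge s_0$ there are an open dense subset $\mathcal G$ of $\mathcal T_s$ and an estimator $\hat\varrho(v)$ such that, for every $M$,*

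(a) *$\hat\varrho(v)$ is asymptotically linear at each process in $\mathcal P_s(M,\mathcal G)$;*

(b) *each $f\in\mathcal G$ has a neighborhood $\mathcal V$ such that $\hat\varrho(v)$ is uniformly root-$n$ consistent on $\mathcal P_s(M,\mathcal V)$.*

The proof needs some notation and two lemmas. The *tangent* at $f$ in the direction $\dot f\in C^s$ is
$$\dot\lambda=\frac d{d\eta}\lambda_{f+\eta\dot f}\Big|_{\eta=0}=\sum_{i=1}^lc_i\,\dot f_i(u_i).\tag{3.1}$$
Here $c_i$ is the derivative of $\lambda_f$ with respect to $y_i$, taken through all later steps of (1.1). The *$N$-jet* of $f$ at $x$ is
$$J_Nf(x)=\big(x,(p_{i\gamma})_{i\le l,\,|\gamma|\le N}\big),\qquad p_{i\gamma}=(\partial^\gamma f_i)(u_i(x)).$$
Both $c_i$ and $G_i$ are analytic functions of $J_1f(x)$.

Let $\theta=(\theta_1,\dots,\theta_l)$ range over polynomials of degree at most $N$, cut off outside a large ball. For fixed $x$, the derivative of the $p$-part of $J_N(f+\theta)(x)$ with respect to $\theta$ is block triangular with invertible diagonal blocks. Hence $(x,\theta)\mapsto J_N(f+\theta)(x)$ is a local diffeomorphism of class $C^{s-N}$, for $x$ near $\Omega$ and small $\theta$. The parametric transversality theorem (Hirsch, 1976, Chapter 3, Theorem 2.7) gives the following.

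(J) Let $s>N+d+1$. Given finitely many smooth submanifolds of the space of $N$-jets, the $f$ for which $J_Nf$ is transversal to all of them on $\Omega$ are dense in $\mathcal F_s$. For a submanifold of codimension greater than $d+1$, this means that $J_Nf(\Omega)$ avoids it.

By *definable* we mean definable in the o-minimal structure $\mathbb R_{\rm an}$, which is generated by polynomials and by functions analytic near compact boxes. We use the following facts; see van den Dries and Miller (1996).

(D1) A definable set is a finite union of connected definable analytic submanifolds. If it is closed, it has a finite Whitney stratification.

(D2) The closure of the image of a definable analytic map of maximal rank $q$ has dimension $q$. The points near which this closure is not a $q$-dimensional $C^2$ submanifold form a closed definable set of smaller dimension.

(D3) A definable real function on $(0,1)$ is $O(\eta^{-\kappa})$ as $\eta\downarrow0$, for some $\kappa$.

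(D4) In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.

For a monic operator $\Lambda$ of order $m$, let $\|\Lambda\|$ be the Hilbert norm of the vector of its remaining coefficients in the Sobolev space $H^{m+d+4}(\mathbb R^{d+1})$. Up to a constant, this norm dominates their $C^{m+2}$ norm.

**Lemma 1.** *There is an $m\ge1$ such that, for all large $s$ and all $f$ in an open dense subset of $\mathcal T_s$, some monic operator $\Lambda_f$ of order $m$ annihilates all tangents at $f$ on $\Omega$. The operators can be chosen with $\|\Lambda_f\|$ locally bounded in $f$.*

**Proof.** The jets $J_1f(x)$ with $x\in\Omega$ and $f\in\mathcal T_s$ lie in a compact set, free of $s$, on which $\det(G_iG_i^\top)\ge1/M_0$. Cover it by the interiors of finitely many compact boxes $Q$ near which the known functions are analytic and these determinants are positive. Fix one such box.

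The ring $R_1$ of functions analytic near $Q$ is an integral domain, and it is Noetherian by Frisch (1967). Let $R_N$ be the polynomial ring over $R_1$ in the $p_{i\gamma}$ with $2\le|\gamma|\le N$, and let $R=\bigcup_NR_N$. Let $\mathcal M$ be the free $R$-module on symbols $\xi_{i\gamma}$, which stand for $(\partial^\gamma\dot f_i)(u_i)$. The chain rule defines derivations $D_{z_1},\dots,D_{z_d},D_t$ on $R$ and $\mathcal M$. They commute, because every jet is attained by polynomials $f$ and $\dot f$, for which they are the ordinary partial derivatives in $x$.

We have
$$D_{z_j}\xi_{i\gamma}=\sum_\mu(G_i)_{\mu j}\,\xi_{i,\gamma+\mu},$$
where $\gamma+\mu$ raises the $\mu$-th entry of $\gamma$ by one. The matrix $G_i$ has the right inverse $G_i^\top(G_iG_i^\top)^{-1}$ over $R_1$. Therefore
$$\xi_{i,\gamma+\mu}\in\sum_{j=1}^dR_1D_{z_j}\xi_{i\gamma}.\tag{3.2}$$

The tangent (3.1) corresponds to $\omega=\sum_ic_i\xi_{i0}$. Call $a\in R$ a *leading coefficient* if, for some $m\ge1$ and some $a_{j\gamma}\in R$,
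$$aD_t^m\omega=\sum_{j<m}\ \sum_{|\gamma|\le m-j}a_{j\gamma}D_z^\gamma D_t^j\omega .\tag{3.3}$$
Applying $D_t$ shows that $m$ can be increased without changing $a$. We claim that for each prime ideal $\mathfrak p_N$ of $R_N$ there is a leading coefficient outside the prime ideal $\mathfrak p=\mathfrak p_NR$.

We first check that the localization $R_{\mathfrak p}$ is Noetherian; compare Gilmer and Heinzer (1979). Let $\mathfrak q\subset\mathfrak p$ be prime. The primes $(\mathfrak q\cap R_j)R$ increase to $\mathfrak q$. Any finite strictly increasing part of this chain contracts, for large $j'$, to a strictly increasing chain of primes inside $\mathfrak p_NR_{j'}$. By Krull's height theorem, its length is at most the number of generators of $\mathfrak p_N$. So the chain stops, and $\mathfrak q$ is finitely generated. Thus all primes of $R_{\mathfrak p}$ are finitely generated, and $R_{\mathfrak p}$ is Noetherian by Cohen's theorem.

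To keep track of orders we use the Rees construction. Let $\mathcal A$ be the ring generated by $R_{\mathfrak p}$, a central variable $\zeta$, and commuting variables $\Theta_1,\dots,\Theta_d$ with
$$\Theta_ja=a\Theta_j+\zeta D_{z_j}a .$$
It is an iterated Ore extension of $R_{\mathfrak p}[\zeta]$, and hence left Noetherian (McConnell and Robson, 1987, Theorem 1.2.9). It acts on $\mathcal M_{\mathfrak p}[\zeta]$ by $\Theta_j=\zeta D_{z_j}$. The submodule generated by $\xi_{10},\dots,\xi_{l0}$ is Noetherian. By (3.2) it contains every $\zeta^{|\gamma|}\xi_{i\gamma}$, and therefore every $\zeta^jD_t^j\omega$. Consequently, for some $m\ge 1$,
$$\zeta^mD_t^m\omega\in\sum_{j<m}\mathcal A\,\zeta^jD_t^j\omega .$$
Comparing the coefficients of $\zeta^m$ and clearing denominators gives (3.3) with $a\notin\mathfrak p$. This proves the claim.

Now take finitely many leading coefficients in $R_N$, possibly none. By (D1), their common zero set in the space of $N$-jets over $Q$ is a finite union of connected analytic submanifolds $S$. The elements of $R_N$ that vanish on $S$ form a prime ideal. By the claim, some leading coefficient does not vanish identically on the cylinder over $S$ in a higher jet space. Its zeros in this cylinder have smaller dimension. Adding one such coefficient for each $S$ therefore raises the codimension of the common zero set. After $d+2$ rounds, the codimension exceeds $d+1$.

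Do this for each box $Q$. Choose $m$ and $N$ common to the finitely many relations (3.3) so obtained, and write them as $\Lambda_a\omega=0$ with $\Lambda_a=aD_t^m-\cdots$. Neither $m$ nor $N$ depends on $s$. Let $\beta_Q$ be a smooth partition of unity on our compact set of $1$-jets, subordinate to the interiors of the boxes. The set of $f\in\mathcal T_s$ for which $\sum_Q\sum_a\beta_Qa^2$ is positive on $J_Nf(\Omega)$ is open, and it is dense by (J). For such $f$, evaluate the coefficients of
$$\sum_Q\sum_a\beta_Q\,a\,\Lambda_a\Big/\sum_Q\sum_a\beta_Q\,a^2$$
at $J_Nf(x)$. This gives a monic operator that annihilates all tangents on $\Omega$. Its coefficients are bounded in $C^{s-N}$ near $\Omega$, locally uniformly in $f$. It remains to multiply all of them except that of $\partial_t^m$ by a cutoff function equal to one on $\Omega$. □

The second lemma replaces a Taylor expansion. It requires only that $\lambda_{f'}$ is close to $\lambda_f$, while $f'$ may be far from $f$. Let $T_f(x)$ be the linear space of the vectors $j^m\dot\lambda(x)$, with $\dot\lambda$ a tangent at $f$.

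**Lemma 2.** *For each $m\ge1$ there is an $\varepsilon\in(0,1]$ such that, for all large $s$ and all $f$ in an open dense subset of $\mathcal F_s$, the following holds with a constant $C$ that is locally uniform in $f$. If $f'\in\mathcal F_s$, $0<\delta\le1$, and $|j^m(\lambda_{f'}-\lambda_f)|\le\delta$ on a measurable set $\Omega'\subset\Omega$, then*
$$\int_{\Omega'}\operatorname{dist}\big(j^m(\lambda_{f'}-\lambda_f)(x),\,T_f(x)\big)\,dx\le C\delta^{1+\varepsilon}.$$

**Proof.** We may assume that $\delta$ is small, and we may treat the boxes that make up $\Omega$ separately. So let $\Omega$ be a box. Let $\mathcal J$ be the set of $m$-jets with $x\in\Omega$ and $(p_{10},\dots,p_{l0})\in Y$. There is a definable analytic map $\Pi$ on $\mathcal J$ with
$$\Pi(J_mf(x))=(x,j^m\lambda_f(x)).$$
Let $q$ be its maximal rank and $H$ the closure of its image. Let $B$ consist of the $p\in\mathcal J$ at which the rank is less than $q$, or for which $H$ is not a $q$-dimensional $C^2$ submanifold near $\Pi(p)$. This set is closed and definable. It has empty interior, by (D2) and because the rank equals $q$ on an open dense set.

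For $p\in\mathcal J\setminus B$, the range of $D\Pi(p)$ is the tangent space of $H$ at $\Pi(p)$. Hence
$$\Gamma(p)=\sup_{y\in H,\ y\ne\Pi(p)}\frac{\operatorname{dist}\big(y-\Pi(p),\ \operatorname{range}D\Pi(p)\big)}{|y-\Pi(p)|^2}$$
is locally bounded on $\mathcal J\setminus B$. For nearby $y$ this is the $C^2$ property, and for other $y$ the ratio is at most $1/|y-\Pi(p)|$. By (D3) there is a $\kappa\ge1$, free of $s$ and $f$, such that for small $\eta$,
$$\Gamma(p)\le C\eta^{-\kappa}\quad\text{if }\operatorname{dist}(p,B)\ge\eta\text{ and }|p|\le1/\eta .\tag{3.4}$$

Take $x\in\Omega'$ with $p=J_mf(x)\notin B$, and $y=\Pi(J_mf'(x))$. Then $y-\Pi(p)$ is within $\Gamma(p)\delta^2$ of a vector $D\Pi(p)(\dot x,\dot p)$. Its $x$-component is zero, so $|\dot x|\le\Gamma(p)\delta^2$. By the remark preceding (J), $D\Pi(p)(0,\dot p)$ lies in $\{0\}\times T_f(x)$. The integrand in the lemma is therefore at most $C\Gamma(p)\delta^2$. At every point of $\Omega'$ it is also at most $\delta$.

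We show below that, for $f$ in an open dense set and locally uniformly,
$$\operatorname{vol}\{x\in\Omega:\operatorname{dist}(J_mf(x),B)<\eta\}\le C\eta^{1/2}.\tag{3.5}$$
By (3.4) and (3.5), the integral is at most $C(\delta^2\eta^{-\kappa}+\delta\eta^{1/2})$. The choice $\eta=\delta^{1/(2\kappa)}$ then proves the lemma with $\varepsilon=1/(4\kappa)$.

For (3.5), take a Whitney stratification of $B$. Let $\mathcal N$ be the set of pairs $(p,\nu)$ with $p\in B$ and $\nu$ a unit normal to the stratum through $p$. It is closed by Whitney's condition (a). By (J), the $f_0$ with $J_mf_0$ transversal to all strata are dense. For such an $f_0$, compactness gives an $\alpha>0$ such that
$$|A^\top\nu|\ge\alpha\tag{3.6}$$
whenever $(p,\nu)\in\mathcal N$ and, for some $x\in\Omega$, both $|p-J_mf_0(x)|$ and $|A-DJ_mf_0(x)|$ are at most $\alpha$. In particular, the set of these $f_0$ is open.

Let $f$ be close to $f_0$ and $\eta$ be small. Divide $\Omega$ into boxes with sides of order $\eta^{1/2}$. Consider a box containing a point $x_0$ of the set in (3.5). On it, $J_mf$ is within $C\eta$ of the affine map $\bar J(x)=J_mf(x_0)+A(x-x_0)$, where $A=DJ_mf(x_0)$. Put $\phi(x)=\operatorname{dist}(\bar J(x),B)$. All nearest points in $B$ are within $C\eta^{1/2}$ of $J_mf(x_0)$, so (3.6) applies to them.

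Thus $\bar J$ is transversal to the strata on this box, and $\phi>0$ almost everywhere. Where the Lipschitz function $\phi$ is positive and differentiable, $\nabla\phi=A^\top\nu$, with $\nu$ the unit vector from a nearest point $p$ to $\bar J(x)$. Since $(p,\nu)\in\mathcal N$, we get $|\nabla\phi|\ge\alpha$ almost everywhere. By (D4), the distance to $B$ has a bounded number of intervals of monotonicity along any line. Hence $\min(\phi,C\eta)$ has variation $O(\eta)$ along each line, and within the box,
$$\alpha\operatorname{vol}\{\phi<C\eta\}\le\sum_{j=1}^{d+1}\int|\partial_j\min(\phi,C\eta)|\,dx=O(\eta^{1+d/2}).$$
Summing over $O(\eta^{-(d+1)/2})$ boxes gives (3.5). □

**Proof of Theorem 2.** Take $m$ from Lemma 1 and $\varepsilon$ from Lemma 2. Let $\mathcal G$ be the intersection of the two open dense sets. We apply Section 2 with order $m+1$.

Put $\tilde\lambda=\partial_t\tilde F/(1-\tilde F)$ and
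$$\mathcal C_n=\Big\{f'\in\mathcal F_s:\ \sup_{\Omega_n}|j^m(\lambda_{f'}-\tilde\lambda)|<\delta\Big\}.$$
Choose $\hat f\in\mathcal C_n$. Let $\hat\Lambda$ have minimal norm among the monic operators $\Lambda$ of order $m$ with
$$\int_{\Omega_n}|\Lambda(\lambda_{f'}-\lambda_{f''})|\le\delta^{1+\varepsilon/2}\quad\text{for all }f',f''\in\mathcal C_n .\tag{3.7}$$
This constraint is closed and convex, so the minimizer exists and is unique if the constraint can be met. The functions $\lambda_{f'}$ form a separable subset of $C^m(\Omega)$, so countably many $f'$ suffice, and both choices can be made measurably. Define
$$\hat Le=(1-\tilde F)\,\hat\Lambda\,\partial_t\frac e{1-\tilde F},\qquad\hat R=(1-\tilde F)\,\hat\Lambda(\lambda_{\hat f}-\tilde\lambda).$$
The operator $\hat L$ is monic of order $m+1$. We verify (i)–(iii) of Proposition 1.

Let the true hazard rate be $\lambda_f$ with $f\in\mathcal G$. On $E_n$ we have $|j^m(\tilde\lambda-\lambda_f)|\le Cb\delta$ on $\Omega_n$, so $f\in\mathcal C_n$ for large $n$. The monic operators of order $m$ that annihilate all tangents at $f$ on $\{h>0\}\times I$ form a closed affine space, which contains $\Lambda_f$. Let $\Lambda_*$ be its element of minimal norm. By Lemma 2,
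$$\int_{\Omega_n}|\Lambda_*(\lambda_{f'}-\lambda_f)|\le C\delta^{1+\varepsilon},\qquad f'\in\mathcal C_n .$$
So $\Lambda_*$ satisfies (3.7) for large $n$, and
$$\|\hat\Lambda\|\le\|\Lambda_*\|\le\|\Lambda_f\|.\tag{3.8}$$
This gives (i).

With $e=F-\tilde F$ we have $\lambda_f-\tilde\lambda=-\partial_t\log(1-e/(1-\tilde F))$. Expanding the logarithm gives
$$\hat Le-\hat R=(1-\tilde F)\,\hat\Lambda(\lambda_f-\lambda_{\hat f})+O(\delta^2)$$
on $\Omega_n$, and (ii) follows from (3.7). All constants so far are uniform on $\mathcal P_s(M,\mathcal V)$ for a small neighborhood $\mathcal V$ of $f$. This proves (b).

For (iii), fix the process and a sequence of pilot samples in $E_n$. Given $\dot f$, there is an $\eta>0$ such that $f+\eta\delta\dot f\in\mathcal C_n$ for large $n$. In $C^m(\Omega)$,
$$\lambda_{f+\eta\delta\dot f}-\lambda_f=\eta\delta\dot\lambda+O(\delta^2).$$
By (3.7) and (3.8), $\int_{\Omega_n}|\hat\Lambda\dot\lambda|\to0$. Each compact subset of $\{h>0\}$ eventually lies in $K_n$. Hence every weak limit point of $\hat\Lambda$ annihilates all tangents on $\{h>0\}\times I$, and by (3.8) it equals $\Lambda_*$. Weak convergence together with (3.8) implies convergence in norm. This gives (iii), and hence (a). □

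The estimator does not depend on $\mathcal V$ or $M$. It finds the differential equation by the convex program (3.7), so the elimination in Lemma 1 need not be carried out once $m$ and $\varepsilon$ are given. The minimal norm makes $\hat\Lambda$ converge even when $\hat f$ does not.

## 4 Lower bounds

Let $s\ge2$, $f\in\mathcal F_s$ and $P\in\mathcal P_s(M,\{f\})$. We call a sequence $a_n$ a *lower rate* at $f$ if for every neighborhood $\mathcal V$ of $f$ there is a $c>0$ with
$$\liminf_{n\to\infty}\ \inf_{\hat\varrho(v)}\ \sup_{P'\in\mathcal P_s(2M,\mathcal V)}P'\big(|\hat\varrho(v)-\varrho_{P'}(v)|\ge ca_n\big)>0 .$$

Both results below compare two processes. For $f'$ close to $f$, put $\Delta=\lambda_{f'}-\lambda_f$ on $\Omega$ and $\Delta=0$ elsewhere. Let $P'$ have the same chain as $P$ and the conditional survival function
$$(1-F(z,t))\exp\Big(-\int_0^t\Delta(z,u)\,du\Big).$$
Since $f'\mapsto\lambda_{f'}$ is continuous in $C^s$ near $\Omega$, we have $P'\in\mathcal P_s(2M,\{f'\})$. The Kullback–Leibler divergence between the laws of the observations is
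$$n\int_\Omega h\,(1-F)\Big(\lambda_f\log\frac{\lambda_f}{\lambda_f+\Delta}+\Delta\Big)\le Cn\int_\Omega\Delta^2,\tag{4.1}$$
and
$$\varrho_{P'}(v)-\varrho_P(v)=\int h(z)(1-F(z,v))\Delta(z,v)\,dz+O\Big(\int_\Omega|\Delta|\Big).\tag{4.2}$$
If (4.1) stays bounded, then under one of the two processes any estimator errs by at least half of the difference (4.2), with probability bounded away from zero; see Tsybakov (2009, Theorem 2.2).

**Theorem 3.** *Suppose that for some $i$ there is a $\beta\in C^s$ with $\beta(u_i(z,t))=t$ on $\Omega$, and that*
$$\int h(z)(1-F(z,v))\,c_i(z,v)\,dz\ne0 .$$
*Then $n^{-s/(2s+1)}$ is a lower rate at $f$. A kernel estimator attains this rate uniformly on $\mathcal P_s(2M,\mathcal V)$ for every sufficiently small neighborhood $\mathcal V$ of $f$.*

**Proof.** Let $\phi\ge0$ be infinitely differentiable, with support in $(-1/4,1/4)$ and $\phi(0)=1$. Take $b=n^{-1/(2s+1)}$ and add $\eta b^s\phi((\beta-v)/b)$ to $f_i$. This perturbation has $C^s$ norm $O(\eta)$, so $f'\in\mathcal V$ for a small fixed $\eta$. The argument $u_i$ does not change. Hence, uniformly on $\Omega$,
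$$\Delta(z,t)=\eta b^s\phi((t-v)/b)\,(c_i(z,t)+o(1)).$$
Then (4.1) is $O(nb^{2s+1})=O(1)$, and (4.2) has exact order $b^s$.

For the upper bound, the densities $r=\lambda_{f'}(1-F)$ are uniformly bounded in $C^s(\Omega)$. With a kernel of order $s$ and bandwidth $b$, the bias is $O(b^s)$, and the variance is $O((nb)^{-1})$ by (2.1). □

Theorem 3 covers proportional hazards and additive hazards with an unknown baseline function of $t$. It also covers the multiplicative model with $\alpha=0$, and (1.2) if one of the $b_i$ is a positive constant and the corresponding $a_i$ is positive.

Transversality alone does not give the parametric rate at every $f$.

**Theorem 4.** *Let $d=1$, let $h$ be positive on $[0,1]$, and consider the formula*
$$\lambda_f(z,t)=1+f_1(z)\,f_2(z+t-v)\,f_3(z+2(t-v)),$$
*which is transversal at every $f$. For each $s\ge2$, a lower rate at $f=0$ is $n^{-3s/(6s+1)}\exp(-C(\log n)^{1/2})$. In particular, no estimator is uniformly root-$n$ consistent near $f=0$.*

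**Proof.** Let $N=\lceil n^{1/(6s+1)}\rceil$. By Behrend (1946), there is a set $A\subset\{1,\dots,N-1\}$ that contains no nontrivial three-term arithmetic progression and has $|A|\ge N\exp(-C(\log N)^{1/2})$. With $\phi$ as in the previous proof, let all three components of $f'$ equal
$$u\mapsto\eta N^{-s}\sum_{a\in A}\phi(Nu-a).$$
Their $C^s$ norm is $O(\eta)$.

Suppose that $\Delta(z,t)\ne0$. Then $Nz$, $N(z+t-v)$ and $N(z+2(t-v))$ are at distance less than $1/4$ from elements $a_1,a_2,a_3$ of $A$. Hence $|a_1-2a_2+a_3|<1$, which forces $a_1=a_2=a_3$. So $\Delta$ vanishes outside $|A|$ squares with sides $O(1/N)$, and
$$\int_\Omega\Delta^2\le C|A|N^{-6s-2},\qquad\int_\Omega|\Delta|\le C|A|N^{-3s-2}.$$
Thus (4.1) is bounded. On the line $t=v$ the three factors coincide, so (4.2) has exact order $|A|N^{-3s-1}$. □

We close with two comments on the scope of the results.

1. Suppose that no unknown function has redundant arguments, in the sense that each $u_i$ has rank $d_i$ as a function of $(z,t)$, and that no $c_i$ vanishes. Then $G_i$ has rank $d_i$ or $d_i-1$. On an open set where the rank is $d_i-1$, the waiting time $t$ is locally a function of $u_i$. Near every point $(z,v)$ outside a closed nowhere dense set, therefore, either the formula is transversal or the hypotheses of Theorem 3 hold. We do not treat a loss of rank that occurs only on a thin subset of $\Omega$. Intermediate rates are known to arise there; see the discussion in Schick and Wefelmeyer (2013, Section 1).

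2. If the density of $Z_j$ has unbounded support, or jumps at the boundary of its support, one can restrict attention to a region of transitions. Take a known weight $0\le W\le1$ that vanishes outside $K$. Let $h$ denote the product of $W$ and the density of $Z_j$, and assume (A2) for this product. Insert the factor $W(Z_j)$ into every sum over the observations. Since $W^2\le W$, the proofs of Theorems 1–3 go through and give the same conclusions for $E[W(Z_1)r(Z_1,v)]$.
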